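# A Short Proof of the PAC Learnability of Dynamical Systems Over Multilayer Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Threshold systems over multilayer networks describe contagions that travel along several kinds of ties. Qiu et al. (ICML 2024) proved that if $\sigma$ vertices of a $k$-layer system have unknown thresholds, then $\lceil(\sigma k/\epsilon)\ln(\sigma k/\delta)\rceil$ examples suffice for efficient PAC learning. We prove this theorem, for the same learner and with the same constants, by hiding a random part of the training set and estimating the probability of one event in two ways. The same estimate removes the factor $\ln(\sigma k)$. We also shorten the proof of their bounds on the Natarajan dimension.

## 1 Introduction

In a networked threshold system, a vertex becomes active when enough vertices around it are active. In a multilayer system, each vertex runs one such test per layer and combines the outcomes. The thresholds are seldom observable, so they must be inferred from the dynamics.

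**Problem description.** The network has $k$ layers, and the thresholds of $\sigma$ vertices are unknown. This gives $d=\sigma k$ unknowns. A learner sees random configurations with their successors and must predict the entire successor of a new configuration. The main theorem of Qiu, Adiga, Marathe, Ravi, Rosenkrantz, Stearns and Vullikanti [13, Theorems 3.1 and 3.3] says that, under every distribution, an explicit polynomial-time learner given
$$q=\left\lceil \frac d\epsilon\ln\frac d\delta\right\rceil$$
examples has error below $\epsilon$ with probability at least $1-\delta$. They also prove that the Natarajan dimension lies between $\sigma$ and $\sigma k$, and equals $\sigma k$ for almost all networks [13, Theorems 4.5, 4.8 and 4.11].

**Challenges.** Any of the $d$ thresholds can cause a wrong prediction. The proof in [13] therefore decomposes the error into $d$ events, locates an $(\epsilon/d)$-quantile for each, and takes union bounds over layers and vertices. This is the classical argument for learning rectangles [3]. It can be written more briefly than in [13], but those steps remain, and they cost a factor $\ln d$.

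**Contributions.**

- **Efficient learning.** We prove the main theorem with no decomposition of the error and no union bound (Lemma 3.2 and Theorem 3.3). The idea is that at most $d$ examples determine the learner's output, so the others can serve as a test set. The proof has one free parameter. One value gives exactly the bound of [13], and another gives $O((d+\ln(1/\delta))/\epsilon)$.

- **Model complexity.** The dimension lower bounds in [13] use a characterization of shatterable sets, an analysis of depth-first search, a transfer from one layer to many, and a separate shattering argument for random networks. We use one short criterion (Lemma 4.1) and increasing paths in an arbitrary vertex order (Theorem 4.2).

The proofs use only elementary probability and rely on no result of [13].

**Related work.** Adiga et al. [1] studied the learning of thresholds on a single layer, and Chistikov et al. [8] studied the learning of the network itself. The learner of [13] is a form of the closure algorithm, whose optimal rate for binary intersection-closed classes is known [2, 10].

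Our argument belongs to the theory of sample compression [11]. The closest work is by Bousquet, Hanneke, Moran and Zhivotovskiy [4]. For stable compression schemes of size $d$, they split the sample into $2d$ blocks and take a union bound over $\binom{2d}{d}$ choices of blocks. Their theorem gives the rate $O((d+\ln(1/\delta))/\epsilon)$, but not the constants of [13] for small $d$. Paccagnan and Tirlea [12] give a counting proof of a data-dependent bound for such schemes.

In scenario optimization, the sharp bound on the failure probability is $\Pr[\mathrm{Bin}(q,\epsilon)<d]$ [6]. Calafiore [5] proves an abstract version by padding and a moment computation, and discusses coordinatewise maxima. Lemma 3.2 is the Chernoff form of that bound, so what Section 3 adds to this literature is a direct proof. The device of comparing a sample with a random subsample comes from Clarkson and Shor [9] and Chazelle and Friedman [7].

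## 2 Preliminaries

We use the model of [13], writing configurations as sets.

### 2.1 Multilayer Threshold Systems

**Networks.** A $k$-layer network consists of undirected graphs $G_1,\dots,G_k$ on a common set $V$ of $n$ vertices. We call $j=(v,i)\in V\times[k]$ a *pair at $v$*, and write $N_j$ for the closed neighborhood of $v$ in $G_i$.

**Dynamics.** A *configuration* is the set $C\subseteq V$ of vertices in state 1. The *score* of a pair $j$ is $\Gamma_j(C)=|C\cap N_j|$. Each pair has a threshold $\tau_j\in\{0,\dots,|N_j|+1\}$, and it *fires* on $C$ if $\Gamma_j(C)\ge\tau_j$.

**Master functions.** Under OR master functions, the *successor* of $C$ is the set of vertices at which some pair fires. Under AND master functions, all $k$ pairs at a vertex must fire. We work with OR, and the Appendix transfers every result to AND.

### 2.2 The Learning Setting

Everything is known except the thresholds at a set $V'$ of $\sigma\ge1$ vertices. Put $J=V'\times[k]$ and $d=|J|=\sigma k$. A threshold vector $\tau=(\tau_j)_{j\in J}$ determines a successor map $h_\tau$, and $\mathcal H$ is the class of these maps. The target is $h^*=h_{\tau^*}$. Vectors are compared coordinatewise.

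**Training and prediction.** The training examples are $(C_t,h^*(C_t))$ for $t\in[q]$, where the $C_t$ are independent draws from an unknown distribution $\mathcal D$. A vector $\tau$ is *correct* on $C$ if $h_\tau(C)=h^*(C)$. Its error is
$$L(\tau)=\Pr_{C\sim\mathcal D}[h_\tau(C)\ne h^*(C)].$$

**Natarajan dimension.** A set $R$ of configurations is *shattered* if each $C\in R$ can be assigned two distinct configurations, its *labels*, so that every choice of one label per member of $R$ is realized by some $h\in\mathcal H$. The largest size of such a set is $\operatorname{Ndim}(\mathcal H)$.

## 3 PAC Learnability of Multilayer Systems

We recall the learner, prove the main theorem, and deduce its version for approximate prediction.

### 3.1 The Learner

For each $j=(v,i)\in J$, the learner of [13] sets
$$\hat\tau_j=1+\max\{\Gamma_j(C_t): t\in[q],\ v\notin h^*(C_t)\},\tag{1}$$
with $\hat\tau_j=0$ if the set is empty. This takes time $O(qdn)$.

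> **Observation 3.1.** We have $\hat\tau\le\tau^*$, and every $\tau$ with $\hat\tau\le\tau\le\tau^*$ is correct on all training examples.

**Proof.** Each score in (1) belongs to a pair that does not fire under $\tau^*$, so $\hat\tau\le\tau^*$. Let $v\in V'$. If $v\notin h^*(C_t)$, no pair at $v$ fires on $C_t$ under $\tau$, because $\tau\ge\hat\tau$. If $v\in h^*(C_t)$, some pair at $v$ does fire, because $\tau\le\tau^*$. Vertices outside $V'$ are always predicted correctly. ∎

### 3.2 The Sample Complexity

**Approach overview.** Hide each example with probability $1/2$ and learn from the rest. With probability at least $2^{-d}$, one maximizer for each threshold in (1) stays visible. The output is then unchanged, and so it is correct on the hidden examples. But the probability that the output has error at least $\epsilon$ and passes this independent test is at most $(1-\epsilon/2)^q$. Hence
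$$\Pr[L(\hat\tau)\ge\epsilon]\le 2^d(1-\epsilon/2)^q.$$
This already implies the main theorem for $d\ge4$. The next lemma gets by with one maximizer fewer, which gives the exact constants for every $d$.

> **Lemma 3.2.** For every $\epsilon\in(0,1)$ and $r\in[0,1]$, with the convention $0^0=1$,
> $$(1-r)^{d-1}\,\Pr[L(\hat\tau)\ge\epsilon]\;\le\;(1-r\epsilon)^q.$$

**Proof.** Number the pairs in $J$ from $1$ to $d$. Using independent coins, hide each example with probability $r$, and run the learner on the visible examples. Call $\tau$ a *candidate* if $\tau\le\tau^*$, $L(\tau)\ge\epsilon$, and $\tau$ agrees with the output of this run in the first $d-1$ coordinates. Let $g$ be the candidate with the largest last coordinate. Let $E$ be the event that $g$ exists and is correct on all hidden examples.

First condition on the coins and the visible examples. This fixes $g$, if it exists, while the $m$ hidden configurations remain independent draws from $\mathcal D$. Since $m\sim\mathrm{Bin}(q,r)$,
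$$\Pr[E]\le\mathbb E\,(1-\epsilon)^m=(1-r\epsilon)^q.$$

Now condition instead on a training set with $L(\hat\tau)\ge\epsilon$. For each $j<d$ with $\hat\tau_j>0$, fix an example attaining the maximum in (1). With probability at least $(1-r)^{d-1}$, all these examples are visible. The run then reproduces $\hat\tau_1,\dots,\hat\tau_{d-1}$, so $\hat\tau$ is a candidate. Thus $\hat\tau\le g\le\tau^*$, and $E$ holds by Observation 3.1. Therefore
$$\Pr[E]\ge(1-r)^{d-1}\Pr[L(\hat\tau)\ge\epsilon].\qquad∎$$

Part (a) of the next theorem is the main theorem of [13].

> **Theorem 3.3.** Let $\epsilon,\delta\in(0,1)$. For every target and every distribution, the learner satisfies $L(\hat\tau)<\epsilon$ with probability at least $1-\delta$ if either
> $$\text{(a)}\quad q\ge\frac{\sigma k}{\epsilon}\ln\frac{\sigma k}{\delta}\qquad\text{or}\qquad\text{(b)}\quad q\ge\frac2\epsilon\left((\sigma k-1)\ln2+\ln\frac1\delta\right).$$
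> In particular, it PAC learns $\mathcal H$ in polynomial time.

**Proof.** For (a), take $r=1/d$ in Lemma 3.2. Bernoulli's inequality gives $(1-1/d)^{d-1}\ge1/d$, so the failure probability is at most $d\,e^{-q\epsilon/d}\le\delta$. For (b), take $r=1/2$. The failure probability is then at most $2^{d-1}e^{-q\epsilon/2}\le\delta$. ∎

**Remark.** The vector $g$ depends on $\mathcal D$ and $\tau^*$. Like the coins, it appears only in the analysis.

### 3.3 Extension to the PMAC Model

The PMAC model tolerates a few wrong vertices in a prediction. Let $W(C)$ count the vertices on which $h_{\hat\tau}(C)$ and $h^*(C)$ differ. We recover [13, Theorem 3.4], using Markov's inequality as is done there.

> **Theorem 3.4.** Let $\epsilon,\delta,\beta\in(0,1)$ and $q\ge\frac{k}{\epsilon\beta}\ln\frac{\sigma k}{\delta}$. With probability at least $1-\delta$, we have $\Pr_{C\sim\mathcal D}[W(C)\ge\beta\sigma]\le\epsilon$.

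**Proof.** The prediction at $v\in V'$ is the same as in the problem where only the thresholds at $v$ are unknown. Apply Theorem 3.3(a) to each of these $\sigma$ problems with parameters $\epsilon\beta$ and $\delta/\sigma$. With probability at least $1-\delta$, every vertex of $V'$ has error below $\epsilon\beta$. Then $\mathbb E_C\,W(C)<\epsilon\beta\sigma$, and Markov's inequality gives the claim. ∎

## 4 Analysis of Model Complexity

We now prove the dimension results of [13]. Both lower bounds come from one criterion.

### 4.1 A Shattered Set From a Single Layer

For $k=1$, the following criterion is the sufficiency of the landmark condition in [13, Lemma 4.4]. We do not need its converse or an explicit description of the labels.

> **Lemma 4.1.** Let $Q\subseteq J$, and let $C_j$ be a configuration for each $j\in Q$. Suppose that $\Gamma_l(C_j)\ne\Gamma_l(C_l)$ for all distinct $j,l\in Q$, and that $\Gamma_l(C_j)<\Gamma_l(C_l)$ when these pairs are at the same vertex. Then $\operatorname{Ndim}(\mathcal H)\ge|Q|$.

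**Proof.** The hypothesis makes the $C_j$ distinct. Given $b\in\{0,1\}^Q$, set $\tau_l=\Gamma_l(C_l)+b_l$ for $l\in Q$. Set $\tau_l=|N_l|+1$ for $l\in J\setminus Q$, so that these pairs never fire.

On $C_j$, a pair $l\in Q\setminus\{j\}$ fires exactly when $\Gamma_l(C_j)>\Gamma_l(C_l)$. This condition does not involve $b$, and it fails when $l$ and $j$ are at the same vertex. The pair $j$ itself fires exactly when $b_j=0$. Thus $h_\tau(C_j)$ depends only on $b_j$, and its two values differ at the vertex of $j$. With these values as labels, the $C_j$ are shattered. ∎

> **Theorem 4.2.** In every network, a shattered set of size $\sigma$ can be constructed in polynomial time.

**Proof.** Order $V'$ arbitrarily, and work in the subgraph of $G_1$ induced by $V'$. Write $N[v]$ for closed neighborhoods in this subgraph. Let $A_u$ be the set of vertices from which an increasing path leads to $u$, including $u$ itself. Then $A_v\cap N[v]$ consists of $v$ and its smaller neighbors. Let $u\ne v$.

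- If $v\in A_u$, then $A_u$ contains $v$, all its smaller neighbors, and the next vertex on an increasing path from $v$ to $u$. So $|A_u\cap N[v]|>|A_v\cap N[v]|$.
- If $v\notin A_u$, then $A_u$ contains neither $v$ nor a larger neighbor of $v$. So $|A_u\cap N[v]|<|A_v\cap N[v]|$.

Since $A_u\subseteq V'$, we have $|A_u\cap N[v]|=\Gamma_{(v,1)}(A_u)$. Lemma 4.1 therefore applies with $Q=V'\times\{1\}$ and $C_{(u,1)}=A_u$. Each $A_u$ is found by one reachability computation. ∎

### 4.2 Bounds for Multilayer Systems

For the upper bound we restate the argument of [13, Lemma 4.6] in terms of maximizers.

> **Theorem 4.3.** Every $k$-layer network has $\sigma\le\operatorname{Ndim}(\mathcal H)\le\sigma k$. In particular, the dimension equals $\sigma$ when $k=1$.

**Proof.** The lower bound is Theorem 4.2. Let $R$ be shattered, and let $R_v$ consist of its members whose two labels differ at $v$. All hypotheses agree outside $V'$, so $R=\bigcup_{v\in V'}R_v$.

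Suppose that $|R_v|>k$. For each layer $i$, choose a member of $R_v$ maximizing $\Gamma_{(v,i)}$, and let $C\in R_v$ be a member that was not chosen. By shattering, some hypothesis activates $v$ on $C$ and on none of the chosen members. This is impossible, since a pair at $v$ that fires on $C$ also fires on its maximizer. Hence $|R|\le\sigma k$. ∎

### 4.3 The Dimension for Almost All Networks

As in [13], we take the neighborhoods themselves as configurations.

> **Theorem 4.4.** Fix $V'\subseteq V$. The proportion of $k$-layer networks on $V$ with $\operatorname{Ndim}(\mathcal H)=\sigma k$ is at least $1-(\sigma k)^2(3/4)^{n-2}$. For fixed $k$, this tends to $1$ as $n\to\infty$.

**Proof.** Suppose that $N_l\not\subseteq N_j$ for all distinct $j,l\in J$. Then $\Gamma_l(N_j)<|N_l|=\Gamma_l(N_l)$, so Lemma 4.1 applies with $Q=J$ and $C_j=N_j$. By Theorem 4.3, the dimension is $\sigma k$.

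In a uniformly random network, fix distinct pairs $j$ and $l$. Each vertex other than those of $j$ and $l$ lies in $N_l\setminus N_j$ with probability $1/4$, independently of the others. So $\Pr[N_l\subseteq N_j]\le(3/4)^{n-2}$. Summing over $j$ and $l$ gives the bound, and $\sigma\le n$ gives the limit. ∎

**Remark on the sample complexity.** There is an absolute constant $c>0$ such that, for $\epsilon,\delta<c$ and $\operatorname{Ndim}(\mathcal H)\ge2$, every PAC learner needs at least $c\,(\operatorname{Ndim}(\mathcal H)+\ln(1/\delta))/\epsilon$ examples [14, Theorem 29.3]. In this range, Theorems 3.3(b) and 4.4 show that almost all networks have sample complexity
$$\Theta\!\left(\frac{\sigma k+\ln(1/\delta)}{\epsilon}\right),$$
attained by the learner (1). For these networks, this closes the logarithmic gap left in [13].

## 5 Future Work

When the Natarajan dimension is close to $\sigma$, the upper and lower bounds on the sample complexity can still differ by a factor of order $k$. It would be useful to find a graph parameter that determines the sample complexity of every network. Another question is whether the proof of Lemma 3.2 can be adapted to noisy successors, for which Observation 3.1 fails.

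## Appendix: AND Master Functions

Put $\overline C=V\setminus C$, and put $\overline\tau_j=|N_j|+1-\tau_j$ for every pair $j$, including those with known thresholds. Since $\Gamma_j(\overline C)=|N_j|-\Gamma_j(C)$, we have $\Gamma_j(C)<\tau_j$ exactly when $\Gamma_j(\overline C)\ge\overline\tau_j$. Hence
$$\overline{h^{\mathrm{AND}}_{\tau}(C)}=h^{\mathrm{OR}}_{\overline\tau}(\overline C).$$

This correspondence preserves errors, the number of mispredicted vertices, and shattering. It turns (1) into the rule
$$\hat\tau_j=\min\{\Gamma_j(C_t): t\in[q],\ v\in h^*(C_t)\},$$
with value $|N_j|+1$ if the set is empty. This is the AND learner of [13]. All results of Sections 3 and 4 therefore hold for AND master functions.

Section 3 uses only that each score is a function of the configuration with values in $\{0,\dots,|N_j|\}$. We may therefore reflect the scores, thresholds and next state at the AND vertices alone. So Theorems 3.3 and 3.4 also hold when some vertices use OR and the others use AND.
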